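# Recovering primal solutions at nearly the cost of the dual: a repelled subgradient method for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** When the Lagrangian dual of a convex program has a Hölderian error bound with exponent $p>1$, subgradient methods find an $\varepsilon$-optimal dual solution from $O(\varepsilon^{-2+2/p})$ subproblems. For nonsmooth dual functions, the known bounds for recovering a primal solution by averaging are polynomially worse. We close this gap by repelling the dual iterates from an anchor point and giving later subproblem solutions smaller weights. Given a Slater point and a bound on the constraint functions, the method finds a feasible, certifiably $\varepsilon$-optimal primal solution from $O(\varepsilon^{-2+2/p})$ subproblems, while storing a constant number of vectors. The dual solution need not be unique; if it is not, the constant depends polynomially on the relative inradius of the dual solution set. We also prove two worst-case lower bounds, on instances whose size grows with the number $N$ of subproblems. The first shows that the exponent is optimal among methods that combine subproblem solutions. The second shows that the ordinary subgradient method cannot attain it for $p=2$: no step lengths and convexity weights improve on the order $N^{-3/4}$, whereas the new method has error $O(1/N)$.

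## 1 Introduction and motivation

Lagrangian relaxation replaces a large convex program by a sequence of simple subproblems, and subgradient optimization is among the cheapest ways of choosing the multipliers. The subproblem solutions, however, usually remain far from feasible, even at a dual optimum. The established remedy is an *ergodic sequence*, that is, a sequence of convex combinations of these solutions. Its convergence was proved for linear programs by Shor [18] and Sherali and Choi [17], and for convex programs by Larsson et al. [8]. The volume algorithm of Barahona and Anbil [2] is built on a related idea. Gustavsson et al. [5] proved convergence for a broad class of weights and proposed the $s^k$-rule, which favours late subproblem solutions. They left open how the rates of infeasibility and suboptimality depend on the weights.

In general, $O(\varepsilon^{-2})$ subproblems suffice for accuracy $\varepsilon$ on both the primal and the dual side (Nedić and Ozdaglar [12], Nesterov [14]). The dual problem is often much easier than this. If the dual function falls off as the $p$th power of the distance to its maximizers, $p>1$, then $O(\varepsilon^{-2+2/p})$ subproblems suffice to solve it (Johnstone and Moulin [7]; see also Yang and Lin [20]). Results on primal recovery have not kept pace. For $p=2$ and a nonsmooth dual function, the best bound known to us is $O(\varepsilon^{-3/2})$, which Supittayapornpong et al. [19] prove when the dual solution is unique. The dual bound in that case is $O(\varepsilon^{-1})$.

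This paper shows that part of this loss is inherent in the ordinary subgradient method, and that a modified dual step removes all of it. We assume that a Slater point and a bound on the constraint functions are known.

- For every such program, a feasible solution with a certified optimality gap can be recovered within the standard iteration bound for the dual problem alone, multiplied by at most one logarithm and by a constant that depends on the dual solution set (Theorem 1).
- For $p>1$ the logarithm disappears, and the bound is $O(\varepsilon^{-2+2/p})$. In particular, it is $O(\varepsilon^{-1})$ for convex quadratic programs over polytopes, and for almost every strictly feasible right-hand side of any convex program (Corollaries 1 and 2).
- When the number of constraints may grow with the number $N$ of subproblems, this exponent is optimal for methods that combine subproblem solutions (Theorem 2). In the same regime, with $p=2$, the ordinary subgradient method has worst-case primal error at least of order $N^{-3/4}$. This holds even if the step lengths are adaptive and the weights are optimized in hindsight (Theorem 3).

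Section 2 contains the notation and the dual benchmark. In Sect. 3 we introduce and analyze the repelled method and compare it with earlier work. Section 4 treats error bounds, Sect. 5 contains the lower bounds, and Sect. 6 concludes.

## 2 Background

Let $f,h_1,\dots,h_m:\mathbb R^n\to\mathbb R$ be convex and let $X\subset\mathbb R^n$ be convex and compact. We study the program

$$f^*:=\min\{f(x)\mid h(x)\le 0,\ x\in X\}.\tag{1}$$

Its dual function is

$$\theta(u):=\min_{x\in X}\,[f(x)+u^\top h(x)],\qquad u\in\mathbb R^m_+ .\tag{2}$$

The solution set of the subproblem (2) is denoted $X(u)$. We measure work by the number of subproblems solved. Our upper bounds hold whichever element of $X(u)$ is returned. Norms are Euclidean unless indicated otherwise, and $G$ is a known number with $\|h(x)\|\le G$ on $X$. Thus $\theta$ is concave and $G$-Lipschitz.

**Assumption 1** (Slater point) A point $x^{\rm S}\in X$ and a number $\sigma>0$ are known such that $h_i(x^{\rm S})\le-\sigma$ for all $i$.

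Define

$$R:=\frac{f(x^{\rm S})-\theta(0)}{\sigma},\qquad U:=\{u\ge0\mid\|u\|\le R\}.$$

We assume $R>0$, since otherwise $x^{\rm S}$ is optimal. Strong duality holds. Since $\theta(u)\le f(x^{\rm S})-\sigma\|u\|_1$, the upper level sets of $\theta$ are compact, and the dual solution set $U^*$ lies in $U$. The diameter of $U$ is at most $\sqrt2R$.

**Definition 1** (admissible radius) A number $r\in(0,R]$ is *admissible* if there is a $v\in U^*$ such that every point of the affine hull of $U^*$ within distance $r$ of $v$ belongs to $U^*$.

Admissible radii always exist, because $U^*$ has a nonempty relative interior. If the dual solution is unique, then $r=R$ is admissible.

Write $d(u):=\operatorname{dist}(u,U^*)$. For $\tau>0$, let

$$D(\tau):=\max\{d(u)\mid u\ge0,\ \theta(u)\ge f^*-\tau\},\qquad \kappa(\tau):=\frac{G\,D(\tau)}{\tau}.$$

**Lemma 1** (properties of $D$ and $\kappa$) *The function $D$ is nondecreasing, $\kappa$ is nonincreasing, and $\kappa\ge1$.*

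*Proof* The first claim is clear. Let $\tau<\tau'$ and $\theta(u)\ge f^*-\tau'$, and let $\pi$ be the projection of $u$ onto $U^*$. The point $\pi+(\tau/\tau')(u-\pi)$ has dual value at least $f^*-\tau$ and distance $(\tau/\tau')d(u)$ from $U^*$. This proves the second claim. For the third, take a point of $U^*$ whose first coordinate is maximal and increase that coordinate by $\tau/G$. □

### 2.1 Subgradient optimization

The ordinary dual subgradient method is

$$u^{t+1}=[u^t+\alpha_th(x^t)]_+,\qquad x^t\in X(u^t),\quad\alpha_t>0.\tag{3}$$

For $x\in X(u)$, $\alpha\ge0$ and $u^*\in U^*$, the subgradient inequality gives

$$\|u+\alpha h(x)-u^*\|^2\le\|u-u^*\|^2-2\alpha\,(f^*-\theta(u))+\alpha^2G^2.\tag{4}$$

Given a lower bound $\underline f\le f^*$, we also use the following version of Polyak's step [15]:

$$u\leftarrow\operatorname{proj}\!\big(u+G^{-2}[\underline f-\theta(u)]_+\,h(x),\,U\big),\qquad x\in X(u).\tag{5}$$

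Put

$$g_j:=2^{-j}GR,\qquad \Sigma_j:=\sum_{i=0}^j\kappa(g_i)^2,\qquad j=0,1,\dots$$

**Lemma 2** (Polyak steps) *Let $f^*-g_j\le\underline f\le f^*$. The step (5) does not increase the distance to any point of $U^*$. Starting in $U$, after at least $16\Sigma_j$ steps we have $d(u)\le D(2g_j)$.*

*Proof* By (4), a step decreases the squared distance to every point of $U^*$, and hence $d(u)^2$, by at least $[\underline f-\theta(u)]_+^2/G^2$. On $U$ we have $f^*-\theta\le2g_0$, so initially $d(u)\le D(2g_0)$.

Let $1\le i\le j$. If a step starts at a point with $D(2g_i)<d(u)\le D(4g_i)$, then $\underline f-\theta(u)\ge g_i$. There are therefore at most $G^2D(4g_i)^2/g_i^2\le16\kappa(g_i)^2$ such steps. Sum over $i$. □

If $\underline f=f^*$, the same argument shows that at most $4\kappa(g_i)^2$ steps have $g_i<f^*-\theta(u)\le2g_i$. A $g_j$-optimal *dual* solution is then found from $O(\Sigma_j)$ subproblems. This standard bound is our benchmark for primal recovery.

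## 3 Ergodic primal convergence with repulsion

Choose an *anchor* $c\ge0$, step lengths $\alpha_t>0$ and *repulsion factors* $q_t\ge1$. Starting from $u^0=c$, the *repelled subgradient method* is

$$u^{t+1}=\big[c+q_t\big(u^t+\alpha_th(x^t)-c\big)\big]_+,\qquad x^t\in X(u^t).\tag{6}$$

Write $w^t:=u^t-c$ and $\hat w^t:=w^t+\alpha_th(x^t)$. Let $\gamma_0>0$ and $\gamma_{t+1}:=\gamma_t/q_t$. For $t\ge1$ define

$$M_t:=\sum_{s<t}\gamma_s\alpha_s,\qquad \mu_s^t:=\frac{\gamma_s\alpha_s}{M_t},\qquad \bar x^t:=\sum_{s<t}\mu^t_sx^s,\qquad \bar f^t:=\sum_{s<t}\mu^t_sf(x^s),\qquad \bar z^t:=\frac{\gamma_tw^t}{M_t}.$$

All these quantities can be updated recursively. For $q_t\equiv1$ we obtain (3) with Shor's weights.

### 3.1 Infeasibility and suboptimality

**Proposition 1** (basic estimates) *For every $t\ge1$:*

(a) $h(\bar x^t)\le\bar z^t$ *and* $f(\bar x^t)\le\bar f^t$.

(b) $\bar f^t+c^\top\bar z^t\le\max_{s<t}\theta(u^s)+E_t$, *where*

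$$E_t:=\frac1{2M_t}\sum_{s<t}\gamma_s\big(\alpha_s^2G^2+(q_s-1)\|\hat w^s\|^2\big).$$

(c) *For $u\in U^*$, the quantity $S_t(u):=M_t(\bar f^t+u^\top\bar z^t-f^*)$ is nonnegative and nondecreasing in $t$.*

*Proof* The projection in (6) can be written $w^{s+1}=q_s(\hat w^s+\alpha_s\xi^s)$, where $\xi^s\ge0$ and $(\xi^s)^\top u^{s+1}=0$. Put $z^s:=h(x^s)+\xi^s\ge h(x^s)$. Then

$$\gamma_{s+1}w^{s+1}=\gamma_sw^s+\gamma_s\alpha_sz^s.$$

Since $w^0=0$, it follows that $\bar z^t=\sum_{s<t}\mu_s^tz^s$, and convexity gives (a). Part (c) holds because $f(x^s)+u^\top z^s\ge\theta(u)=f^*$ for each $s$.

For (b), the identity $(\xi^s)^\top w^{s+1}=-c^\top\xi^s$ yields

$$q_s^2\|\hat w^s\|^2=\|w^{s+1}-q_s\alpha_s\xi^s\|^2\ge\|w^{s+1}\|^2+2q_s\alpha_sc^\top\xi^s.\tag{7}$$

Since $x^s\in X(u^s)$, we also have

$$\|\hat w^s\|^2\le\|w^s\|^2+2\alpha_s\big(\theta(u^s)-f(x^s)-c^\top h(x^s)\big)+\alpha_s^2G^2.\tag{8}$$

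Multiply (7) by $\gamma_{s+1}$ and (8) by $\gamma_s$, and combine them:

$$2\gamma_s\alpha_s\big(f(x^s)+c^\top z^s-\theta(u^s)\big)\le\gamma_s\|w^s\|^2-\gamma_{s+1}\|w^{s+1}\|^2+\gamma_s\big(\alpha_s^2G^2+(q_s-1)\|\hat w^s\|^2\big).$$

Summing over $s<t$ proves (b). □

The proposition explains the purpose of the repulsion. If the slope of $\theta$ keeps $w^t$ bounded, then the bound $\bar z^t$ on the infeasibility is divided by the product of all the repulsion factors. The price is only an additive term in $E_t$.

### 3.2 The reversed $s^k$-rule

We say that the dual has an *error bound with exponent* $p\ge1$ if, for some $\lambda,\delta>0$,

$$f^*-\theta(u)\ge\lambda\,d(u)^p\quad\text{whenever } u\ge0,\ d(u)\le\delta.\tag{9}$$

We first treat a case in which the parameters have a closed form. They are the harmonic step lengths and the $s^k$-rule of [5], both run backwards in time.

**Proposition 2** (reversed $s^k$-rule) *Suppose that $U^*=\{u^*\}$ and that (9) holds with $p=2$. Let $k\ge1$ and $a:=(2k+2)/\lambda$, and take integers $b\ge\max\{2k+2,(3aG/\delta)^2\}$ and $N\ge2b$. Suppose that $d(c)\le\delta$ and $f^*-\theta(c)\le aG^2/N$. Perform $T:=N-b$ steps of (6) with*

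$$\alpha_t=\frac a{N-t},\qquad\gamma_t=(N-t)^{k+1},$$

*so that $\mu_t^T$ is proportional to $(N-t)^k$. Then*

$$f(\bar x^T)-f^*\le O(N^{-1})\qquad\text{and}\qquad\|[h(\bar x^T)]_+\|=O(N^{-k-1}).$$

*Proof* Write $s=N-t$. We show by induction that $\|w^t\|^2\le5a^2G^2/s$ for $t\le T$. By (9), $d(c)^2\le a^2G^2/(4N)$. The induction hypothesis therefore gives $d(u^t)\le3aG/\sqrt s\le\delta$. Using (9) and $\|w^t\|^2\le2d(u^t)^2+2d(c)^2$, we obtain

$$\theta(u^t)-\theta(c)\le2aG^2/N-\tfrac\lambda2\|w^t\|^2 .$$

Now (8) and Bernoulli's inequality yield

$$\|\hat w^t\|^2\le\Big(1-\frac{2k+2}s\Big)\|w^t\|^2+\frac{5a^2G^2}{s^2}\le\frac{5a^2G^2}s\Big(1-\frac1s\Big)^{2k+1}.$$

Since $q_t=(1-1/s)^{-k-1}$, inequality (7) completes the induction.

Furthermore, $q_t-1\le(2k+2)/s$ and $M_T\ge aN^{k+1}/(2k+2)$. Hence

$$E_T\le(k+1)(10k+11)\frac{aG^2}N,\qquad\|\bar z^T\|\le(2k+2)\sqrt{5/b}\;G\,(b/N)^{k+1}.$$

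Apply Proposition 1. □

### 3.3 An adaptive rule for general convex programs

Two difficulties remain. First, the amount of repulsion that $\theta$ can withstand is unknown. We let the repulsion contribute at most as much to $E_t$ as the subgradient step does.

Second, if $U^*$ is not a singleton, the iterates may slide along $U^*$, and then $\bar z^t$ need not become small. We will show that in this event $\bar z^t$ points towards the relative interior of $U^*$, so that it can be used to improve the anchor.

The method has a parameter $r\in(0,R]$, and we write $\chi:=R/r$. It maintains a point $u\in U$, a gap bound $g$, an integer $L$, and the largest dual value $\underline f$ computed so far. Initially $u=0$, $g=GR$, $L=1$ and $\underline f=\theta(0)$.

**Definition 2** (the adaptive method) Repeat the following *round*.

1. Perform $L$ steps of (5) from $u$, with the current value of $\underline f$. Call the result $c$.
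2. Put $\alpha:=g/(48\chi G^2)$ and $\gamma_0:=1$. Run (6) with
$$\alpha_t=\frac{\alpha}{\sqrt{\gamma_t}},\qquad q_t=\begin{cases}1,&t<L,\\[2pt] 1+\dfrac{\alpha_t^2G^2}{\|\hat w^t\|^2+\alpha_t^2G^2},&t\ge L.\end{cases}$$
Stop at the first $T\in[L,2L]$ with $\|\bar z^T\|\le g/(8R)$; the round then *succeeds*. If there is none, stop at $T=2L$; the round then *fails*.
3. After a success, put $\beta:=\|\bar z^T\|/(\|\bar z^T\|+\sigma)$ and output $\tilde x:=(1-\beta)\bar x^T+\beta x^{\rm S}$. Set $u\leftarrow c$ and $g\leftarrow g/2$.
4. After a failure, set
$$u\leftarrow\operatorname{proj}\Big(c+\frac r3\frac{\bar z^T}{\|\bar z^T\|},\,U\Big).$$
If $K:=\lfloor18\chi^2\rfloor+1$ rounds have failed with the current pair $(g,L)$, double $L$.

A round solves at most $3L$ subproblems, and only a constant number of vectors is stored. Since $\gamma_t\alpha_t^2=\alpha^2$, $(q_t-1)\|\hat w^t\|^2\le\alpha_t^2G^2$ and $M_T\ge L\alpha$, every round satisfies

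$$E_T\le\frac{3L\alpha^2G^2}{2L\alpha}=\frac g{32\chi}.\tag{10}$$

**Lemma 3** (the output is certified) *For any $r\in(0,R]$, the output of a successful round with gap bound $g$ is feasible in (1) and satisfies $f(\tilde x)-\underline f\le g/2$. At the start of every round, $f^*-\underline f\le g$.*

*Proof* By Proposition 1(a), $h_i(\tilde x)\le(1-\beta)\|\bar z^T\|-\beta\sigma=0$. By Proposition 1(b) and (10),

$$f(\bar x^T)-\underline f\le g/32+R\|\bar z^T\|.$$

Also $\beta(f(x^{\rm S})-\underline f)\le\beta\sigma R\le R\|\bar z^T\|$. Thus $f(\tilde x)-\underline f\le g/32+g/4\le g/2$. The last claim follows by induction, since initially $f^*-\underline f\le\sigma R\le GR$. □

In the next three lemmas we consider a round with

$$g=g_j\qquad\text{and}\qquad L\ge L_j:=10^6\chi^2\Sigma_j.\tag{11}$$

For its second step, define

$$\eta_t:=\frac{2g}{\sqrt{\gamma_t}}=96\chi\alpha_tG^2,\qquad D_t:=D(\eta_t),\qquad a_t:=\alpha_tG=\frac{D_t}{96\chi\kappa(\eta_t)}.$$

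By Lemma 1, $a_t\le D_t/96$, the sequence $D_t$ is nondecreasing, and $\gamma_tD_t=4g^2D(\eta_t)/\eta_t^2$ is nonincreasing. By Lemmas 2 and 3, $d(c)\le D_0$.

**Lemma 4** (the iterates stay near $U^*$) *Under (11), $d(u^t)\le3D_t$ for all $t\le T$.*

*Proof* We use induction on $t$. The point $u^{t+1}$ is the projection of $u^t+\alpha_th(x^t)+(q_t-1)\hat w^t$ onto $\mathbb R^m_+$, and this projection does not increase the distance to $U^*$. We always have $(q_t-1)\|\hat w^t\|\le a_t/2$. Hence, if $d(u^t)\le2D_t$, then $d(u^{t+1})\le2D_t+\tfrac32a_t\le3D_{t+1}$.

Suppose instead that $\rho:=d(u^t)>2D_t$. Then $f^*-\theta(u^t)>\eta_t$. Since $\alpha_t\eta_t\ge96a_t^2$, inequality (4) gives

$$d\big(u^t+\alpha_th(x^t)\big)\le\sqrt{\rho^2-191a_t^2}\le\rho-95a_t^2/\rho .$$

Moreover, $\|\hat w^t\|\ge\rho-d(c)-a_t\ge\rho/3$, so

$$(q_t-1)\|\hat w^t\|\le a_t^2/\|\hat w^t\|\le3a_t^2/\rho.$$

Therefore $d(u^{t+1})\le\rho\le3D_{t+1}$. □

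Call an index $t$ *long* if $\|w^t\|\ge5D_t$.

**Lemma 5** (failure requires a long excursion) *Under (11), a failed round has a long index $t\in[L,2L]$.*

*Proof* Suppose that it has none. For $t\in[L,2L]$, failure and (11) give

$$\frac g{8R}<\|\bar z^t\|\le\frac{5\gamma_tD_t}{L\alpha}=\frac{480\chi\kappa(\eta_t)}{L}\,G\sqrt{\gamma_t}\le\frac{G\sqrt{\gamma_t}}8 .$$

Thus $2g_j\le\eta_t<2g_0$, so $\eta_t\in[g_i,2g_i)$ for some $i$ with $0\le i<j$. For such a $t<2L$,

$$q_t-1\ge\frac{a_t^2}{(5D_t+a_t)^2+a_t^2}\ge\frac{a_t^2}{26D_t^2}\ge\omega_i:=\frac1{26\cdot96^2\chi^2\kappa(g_i)^2}.$$

We have $\eta_{t+1}=\sqrt{q_t}\,\eta_t$ and $(1+\omega_i)^{1/\omega_i}\ge2$. Hence at most $\lceil2/\omega_i\rceil\le3/\omega_i$ indices $t\in[L,2L)$ satisfy $\eta_t\in[g_i,2g_i)$. Summing over $i$ gives $L\le78\cdot96^2\chi^2\Sigma_j<L_j$, a contradiction. □

**Lemma 6** (failure improves the anchor) *Let $r$ be admissible, with $v$ as in Definition 1. Under (11), a failed round decreases $\|u-v\|^2$ by at least $r^2/9$.*

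*Proof* Let $P$ be the orthogonal projection onto the subspace parallel to the affine hull of $U^*$. By Lemma 4,

$$\|w^t-Pw^t\|\le d(u^t)+d(c)\le4D_t.$$

For a long index $t$, therefore, $\|Pw^t\|\ge\frac35\|w^t\|>0$. The point $v':=v-rPw^t/\|Pw^t\|$ belongs to $U^*$, so Proposition 1(c) yields

$$S_t(v)=S_t(v')+r\gamma_t\|Pw^t\|\ge\tfrac35r\gamma_t\|w^t\|.\tag{12}$$

We claim that $S_T(v)\ge\frac35r\gamma_T\|w^T\|$. If $T$ is long, this is (12). Otherwise, take a long $t<T$, which exists by Lemma 5. Then

$$\gamma_T\|w^T\|<5\gamma_TD_T\le5\gamma_tD_t\le\gamma_t\|w^t\|,$$

and the claim follows from (12) and $S_T(v)\ge S_t(v)$.

Divide the claimed inequality by $M_T$ and use Proposition 1(b):

$$\tfrac35r\|\bar z^T\|\le\bar f^T+v^\top\bar z^T-f^*\le E_T+(v-c)^\top\bar z^T .$$

Since the round failed, (10) gives $E_T\le rg/(32R)<\frac14r\|\bar z^T\|$. Hence $(v-c)^\top\bar z^T\ge\frac13r\|\bar z^T\|$. The new point $u$ therefore satisfies

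$$\|u-v\|^2\le\|c-v\|^2-\frac{2r^2}9+\frac{r^2}9 .$$

By Lemma 2, $c$ is no farther from $v$ than the starting point of the round. □

We can now state the main result.

**Theorem 1** (complexity of primal recovery) *Suppose that Assumption 1 holds and that $r$ is admissible. Let $0<\varepsilon<GR$ and $J:=\lceil\log_2(GR/\varepsilon)\rceil$. The method of Definition 2 finds a feasible solution $\tilde x$ of (1) and a vector $\tilde u\ge0$ with $f(\tilde x)-\theta(\tilde u)\le\varepsilon$ from at most*

$$C\Big(\frac Rr\Big)^4\sum_{j=0}^{J-1}\Sigma_j\ \le\ C\Big(\frac Rr\Big)^4\sum_{i=0}^{J-1}(i+1)\,\kappa(2^i\varepsilon)^2\tag{13}$$

*subproblems, where $C$ is an absolute constant. In particular, the number of subproblems is at most $C(R/r)^4J\,\Sigma_J$.*

*Proof* By Lemma 3, $J$ successes suffice, with $\tilde u$ a point attaining $\underline f$.

We always have $\|u-v\|^2\le2R^2$. By Lemma 6, at most $18\chi^2<K$ consecutive rounds can fail with $g=g_j$ and $L\ge L_j$. Since $L_j$ is nondecreasing in $j$, it follows that $L<2L_j$ whenever $g=g_j$.

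Group the rounds into blocks according to the pair $(g,L)$. A block has at most $K$ rounds and ends with either a success or a doubling of $L$. The block ending with the success at $g=g_j$ uses at most $6KL_j$ subproblems. The blocks ending with a doubling have distinct powers of two below $L_{J-1}$ as their values of $L$, so together they use at most $6KL_{J-1}$. Including the evaluation of $\theta(0)$, the total is at most $1+12K\sum_{j<J}L_j$. This proves the first bound.

Finally, $\kappa(g_{J-1-i})^2$ occurs $i+1$ times in $\sum_{j<J}\Sigma_j$, and $g_{J-1-i}>2^i\varepsilon$. This gives the inequality in (13). □

**Remark 1** (the radius need not be known) For $l=0,1,\dots$ and $i=0,\dots,l$, run the method afresh with parameter $2^{-i}R$ for at most $2^{l-i}$ subproblems. Stop when some run reaches $g\le\varepsilon$. By Lemma 3, its output is valid whether or not its parameter is admissible.

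If $r$ is admissible, then so is $2^{-i}R$ for some $i$ with $2^i\le2R/r$. If that run needs $N$ subproblems, the whole procedure uses at most $8\cdot2^iN$. Thus (13) holds with $(R/r)^5$ in place of $(R/r)^4$, and a larger $C$, for a method whose only inputs are $x^{\rm S}$, $\sigma$, $G$ and $\varepsilon$.

### 3.4 Connection with previous results

Table 1 lists bounds on the number of subproblems needed for primal accuracy $\varepsilon$. The online results concern stochastic resource allocation; we have converted their regret bounds into bounds on the average error. The notation $\tilde O$ hides logarithms.

**Table 1** Primal guarantees of dual subgradient schemes

| | Assumptions on the dual | Weights | Subproblems |
|---|---|---|---|
| Gustavsson et al. [5] | General | $s^k$-rule | No rate |
| Nedić and Ozdaglar [12] | General | Uniform | $O(\varepsilon^{-2})$ |
| Supittayapornpong et al. [19] | Unique solution, $p=2$ | Uniform after a transient | $O(\varepsilon^{-3/2})$ |
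| Gao et al. [4] (online) | Unique solution, exponent $p$ | Uniform | $\tilde O(\varepsilon^{-2+1/p})$ |
| Ma et al. [11], Lyu [10] (online) | Nondegeneracy | Uniform, with feedback | $\tilde O(\varepsilon^{-1})$ |
| Corollary 1 | Exponent $p>1$ | Nonincreasing | $O(\varepsilon^{-2+2/p})$ |

The closest ideas are those of [10, 11], where the remaining budget is fed back into a dual gradient method. The repulsion in (6) is also a feedback of this kind, since $w^t$ is a multiple of the accumulated residual. The standard nondegeneracy conditions of that literature (see [4, Sect. 3]) make the dual solution unique and the dual function differentiable there. In our setting, such conditions would make averaging unnecessary. The same applies to the fast rates for strongly convex programs, as in Yu and Neely [21].

Apart from the projection, (6) is Nesterov's dual averaging [14] with a decreasing, rather than increasing, regularization weight. The use of a bounded expanding recursion to obtain exponentially small residuals is familiar from $\beta$-encoders [3]. The last step of Lemma 6 is the classical argument for the relaxation method [1]. Cutting-plane methods with certificates [13] depend only logarithmically on $1/\varepsilon$, but their iteration counts and storage grow with $m$.

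## 4 Applications to programs with dual error bounds

The method of Definition 2 does not use the constants $p$, $\lambda$ and $\delta$ of (9).

**Corollary 1** (Hölderian error bounds) *Under the assumptions of Theorem 1, suppose that (9) holds. If $p>1$, the number of subproblems is at most*

$$C_p\Big(\frac Rr\Big)^4G^2\Big(\lambda^{-2/p}\,\varepsilon^{-2+2/p}+\lambda^{-2}\delta^{2-2p}J^2\Big),$$

*where $C_p$ depends only on $p$. If $p=1$, it is $O\big((R/r)^4G^2\lambda^{-2}J^2\big)$.*

*Proof* By concavity, (9) implies $f^*-\theta(u)\ge\lambda\delta^{p-1}d(u)$ when $d(u)>\delta$. Hence

$$\kappa(\tau)^2\le G^2\big(\lambda^{-2/p}\tau^{-2+2/p}+\lambda^{-2}\delta^{2-2p}\big).$$

Insert this in (13). The series $\sum_i(i+1)2^{-i(2-2/p)}$ converges for $p>1$. □

**Corollary 2** (classes of programs) *Under Assumption 1, the method of Remark 1 finds a feasible, certified $\varepsilon$-optimal solution from the following numbers of subproblems, with constants depending on the program:*

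(a) *$o(\varepsilon^{-2})$ for every program (1);*

(b) *$O(\varepsilon^{-1})$ if $f$ is convex quadratic, $h$ is affine and $X$ is a polytope;*

(c) *$O(\varepsilon^{-1})$ for the program with constraints $h(x)\le b$, for Lebesgue-almost every $b$ that admits a Slater point.*

*Proof* (a) By compactness, $D(\tau)\to0$ as $\tau\downarrow0$. The last sum in (13), multiplied by $\varepsilon^2$, equals $G^2\sum_{i<J}(i+1)4^{-i}D(2^i\varepsilon)^2$. Since $D(2^i\varepsilon)\le D(GR)$ for $i<J$, this tends to zero by dominated convergence.

(b) The conjugate of a convex piecewise linear-quadratic function is of the same kind [16, Theorem 11.14]. Hence $-\theta$ is convex and piecewise quadratic. Such a function, minimized over a polyhedron, grows at least quadratically with the distance near its solution set [9]. Thus (9) holds with $p=2$.

(c) The optimal value $V(b)$ is finite and convex on the open convex set of such $b$. By Alexandrov's theorem [16, Theorem 13.51], it has a second-order expansion at almost every $b$. At such a point the dual solution $u^*=-\nabla V(b)$ is unique. For some $H>0$, all small $y$ and all $u\ge0$, the dual function $\theta_b$ satisfies

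$$\theta_b(u)\le V(b+y)+u^\top y\le V(b)+(u-u^*)^\top y+H\|y\|^2 .$$

The choice $y=-(u-u^*)/(2H)$ gives (9) with $p=2$. □

## 5 Lower bounds

We measure the primal error by

$$\operatorname{err}(x):=\max\{f(x)-f^*,\ \|[h(x)]_+\|\},$$

so that small infeasibilities are permitted. In both theorems, the number of constraints is proportional to $N$, and the rule for selecting among subproblem solutions is part of the instance. Unit vectors are denoted $e_i$ and the all-ones vector $\mathbf 1$.

### 5.1 Arbitrary dual methods

The first bound adapts the sparsity argument for conditional gradient methods [6].

**Theorem 2** (the exponent is optimal) *Let $p>1$, $p':=p/(p-1)$ and $N\ge1$. There is a program satisfying Assumption 1, with $G=2$, a unique dual solution, and (9) with $\lambda=1/p$ and $\delta=1$, together with a subproblem solver, such that the following holds. Every convex combination $\bar x$ of $x^{\rm S}$ and $N$ subproblem solutions, computed at arbitrary multipliers, satisfies*

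$$\operatorname{err}(\bar x)\ge\frac1{p'}\big(16(N+1)\big)^{-p'/2}.$$

*Thus accuracy $\varepsilon$ requires $\Omega(\varepsilon^{-2+2/p})$ subproblems in the worst case.*

*Proof* Let $m=2(N+1)$ and $x=(a,y)\in\mathbb R^m\times\mathbb R^m$, with

$$X=\{a\ge0,\ \mathbf 1^\top a=1,\ \|y\|\le1\},\qquad f(x)=\|y\|^{p'}/p',\qquad h(x)=a-y-\mathbf 1/m .$$

Then $f^*=0$, and $x^{\rm S}=(e_1,e_1)$ is a Slater point. For $u\ge0$ with $\|u\|\le1$,

$$\theta(u)=\min_iu_i-\mathbf 1^\top u/m-\|u\|^p/p\le-\|u\|^p/p .$$

Hence $U^*=\{0\}$ and (9) holds.

Let the solver always return a unit vector for $a$. The component $\bar a$ of $\bar x$ is then supported on a set of $N+1$ coordinates. Summing $h_i(\bar x)+\bar y_i$ over this set gives $1/2$. By the Cauchy–Schwarz inequality,

$$\|[h(\bar x)]_+\|+\|\bar y\|\ge\frac1{2\sqrt{N+1}}.$$

One of the two terms is at least $(16(N+1))^{-1/2}$, and either case gives the claim. □

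### 5.2 The ordinary subgradient method

The next theorem covers every rule for the weights in (3), including the solution of a restricted master problem over all the subproblem solutions found.

**Theorem 3** (a barrier for all step lengths and weights) *For each $N\ge1$ there is a program satisfying Assumption 1, with $G=2$, $U^*=\{0\}$, and (9) with $p=2$, $\lambda=1/2$ and $\delta=1$, together with a subproblem solver, such that the following holds. Run (3) from $u^0=0$ with arbitrary, possibly adaptive, step lengths. Then every convex combination $\bar x$ of $x^0,\dots,x^{N-1}$ satisfies*

$$\operatorname{err}(\bar x)\ge\tfrac1{64}N^{-3/4}.$$

*On the same program, the method of Definition 2 with $r=R$ finds a feasible solution with error $O(1/N)$ from $N$ subproblems.*

*Proof* Let $x=(a,y,\zeta)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$, with coordinates numbered $0,\dots,N-1$, and

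$$X=\{a\ge0,\ \mathbf 1^\top a\le1,\ \tfrac12\|y\|^2\le\zeta\le\tfrac12\},\qquad f(x)=\zeta,\qquad h(x)=a-y .$$

Then $f^*=0$, and $\theta(u)=-\frac12\|u\|^2$ for $u\ge0$ with $\|u\|\le1$. The Slater point $(0,\mathbf 1/\sqrt N,\frac12)$ gives $R=\sqrt N/2$. The last claim of the theorem now follows from Corollary 1, since $J=O(\log N)$ when $\varepsilon$ is of order $1/N$.

In iteration $t$ of (3), let the solver return

$$y^t=\frac{u^t}{\max\{1,\|u^t\|\}},\qquad\zeta^t=\tfrac12\|y^t\|^2,\qquad a^t=\begin{cases}e_t,&\|u^t\|\le1,\\0,&\|u^t\|>1.\end{cases}$$

By induction, $u^t_i=0$ for $i\ge t$, so this is a subproblem solution.

We claim that $\mathbf 1^\top u^t\le1+\|u^t\|_\infty$ for all $t$. There are three kinds of step, and each preserves this inequality:

- If $\|u^t\|>1$, then $u^{t+1}$ is $u^t$ multiplied by a number in $[0,1]$.
- If $\|u^t\|\le1$ and $\alpha_t\le1$, then $u^{t+1}=(1-\alpha_t)u^t+\alpha_te_t$.
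- If $\|u^t\|\le1$ and $\alpha_t>1$, then $u^{t+1}=\alpha_te_t$.

Consequently $y^t\ge0$ is supported on the coordinates $i<t$, and $\mathbf 1^\top y^t\le1+\|y^t\|$.

Put $B:=N^{3/4}$ and $\ell_i:=N+i$, so that $\|\ell\|\le2N^{3/2}$. For $i<t$ we have $\ell_i\le(N+t-B)+[B-(t-i)]_+$. Moreover, $0\le N+t-B\le2N$ and $\sum_{j\ge1}[B-j]_+^2\le B^3$. Therefore

$$\ell^\top y^t\le N+t-B+(2N+B^{3/2})\|y^t\| .$$

In both cases of the definition of $a^t$, we have $\ell^\top a^t\ge N+t-2N\|y^t\|$. Subtracting,

$$\ell^\top h(x^t)\ge B-(4N+B^{3/2})\|y^t\|\ge N^{3/4}-5N^{9/8}\sqrt{2\zeta^t}.$$

Since $f$ and $h$ are linear and the square root is concave, every convex combination $\bar x$ satisfies

$$2N^{3/2}\|[h(\bar x)]_+\|\ge\ell^\top h(\bar x)\ge N^{3/4}-5N^{9/8}\sqrt{2f(\bar x)} .$$

If $\operatorname{err}(\bar x)\le N^{-3/4}/64$, this gives $\frac1{32}+\frac5{\sqrt{32}}\ge1$, which is false. □

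**Remark 2** (the exponent $3/4$ is attained) Suppose that $U^*=\{u^*\}$, that (9) holds with $p=2$, and that (3) starts at $u^*$, as in Theorem 3. Let $N$ be large and $B:=\lceil N^{3/4}\rceil$. Take $N$ steps of length $1/(\lambda B)$, followed by steps of length $1/(\lambda s)$ for $s=B,\dots,N$.

By (4) and induction, $d(u^t)^2\le G^2\alpha_t/\lambda$, and the final distance to $u^*$ is at most $G/(\lambda\sqrt N)$. Proposition 1 with $c=u^*$ and $q_t\equiv1$ then gives $\|\bar z\|\le GB/N^{3/2}$ and $E\le G^2/(2\lambda B)$ at the end of the run. The error is therefore $O(N^{-3/4})$.

## 6 Conclusions and future research

Given a Slater point and a dual error bound with exponent $p>1$, a feasible and certified primal solution costs the same order of subproblems as the standard bound for a dual solution. This order is optimal for methods that combine subproblem solutions, when the dimension is unrestricted. For $p=2$, no choice of step lengths and convexity weights gives the ordinary subgradient method this rate in the worst case. The dual step itself has to change, and a repulsion from an anchor is sufficient.

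Several questions remain. We do not know the best dependence on $R/r$, nor whether the factor $J$ in the last bound of Theorem 1 can be removed for every function $\kappa$. The constants in Definition 2 were chosen to keep the proofs short, and we report no computational tests. The reversed $s^k$-rule, which has moderate constants and adds one vector operation to each dual step, is the natural candidate for such tests.
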